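# A Short Proof of Near-Optimal Clustering in Mixtures of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Jedra, Proutière and Yun proved that spectral clustering followed by one likelihood reassignment groups $T$ trajectories of length $H$, drawn from $K$ ergodic Markov chains on $S$ states, with an exponentially small error rate. We give a short, elementary proof of a stronger conclusion: under their hypotheses, with high probability no trajectory is misclassified. The spectral stage is already exact, and the true partition is a fixed point of the likelihood stage. The second fact comes from two expectation bounds for i.i.d. samples and needs no accuracy guarantee for the fitted kernels. The proof also removes their requirement on $TH$ and their requirement $H\gtrsim S^2\log T$.

## 1 INTRODUCTION

Sharp guarantees for clustering are often obtained in two steps: a spectral method finds a rough partition, and a likelihood test repairs it. This scheme has been carried out for stochastic block models (Yun and Proutière, 2016; Gao et al., 2017) and for block Markov chains (Sanders et al., 2020).

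In a **mixture of Markov chains (MMC)**, the objects to be grouped are whole trajectories. Lee et al. (2026) designed a two-stage algorithm for this model and bounded its error rate in their main result, Theorem 4.2. Their proof follows the block-model scheme. It counts the errors of the spectral stage, turns this count into entrywise error bounds for the fitted kernels, and compares the fitted likelihood test with an oracle test. The oracle test is analyzed through the chain of consecutive pairs of states.

This suggests two questions. *(i) Under the hypotheses of the theorem, does the spectral stage leave any errors to repair? (ii) Must the fitted kernels be accurate for the likelihood stage to succeed?*

Exact recovery in MMC is known for other procedures. Kausik et al. (2023) obtain it for a subspace method, when each pair of chains differs at a frequently visited state. Khalifa (2026) obtains it for clustering by edit distance, with fixed chains and a separation condition specific to that distance. Neither result covers the two-stage algorithm, and we know of no proof of its guarantee other than the original one.

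**Contributions.** The answer to both questions is no.

*(a)* Stage I recovers the partition exactly (Theorem 3.1).

*(b)* Stage II leaves the true partition unchanged (Theorem 3.2). This is the main step. By exchangeability and Maclaurin's inequality, the kernel fitted to a trajectory's own cluster scores it almost as well as the true kernel does, or better. By Cauchy–Schwarz, the kernel fitted to any other cluster scores it much worse.

*(c)* Together these give the theorem of Lee et al. under weaker hypotheses (Theorem 3.3). Beyond basic probability and linear algebra, we use without proof only the inequalities of Maclaurin and McDiarmid.

For known $K$ the algorithm is unchanged. For unknown $K$ its printed tuning needs a correction, explained in Remark 1.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for maximum and minimum. The Euclidean norm is $\|\cdot\|_2$ and the spectral norm is $\|\cdot\|_{\rm op}$. In a hypothesis, $a\gtrsim b$ means $a\ge Cb$ for a sufficiently large absolute constant $C$.

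## 2 PROBLEM SETTING

**Mixture of Markov Chains.** We have $K\ge2$ distinct kernels $p^{(1)},\dots,p^{(K)}$ on a set $\mathcal S$ of $S$ states, each with an arbitrary initial law. Abbreviate $p^{(k)}_s=p^{(k)}(\cdot\mid s)$. For a fixed unknown map $f:[T]\to[K]$, we observe independent trajectories $(s_{t,1},\dots,s_{t,H})$, $t\in[T]$, where $H\ge 2$ and trajectory $t$ follows chain $f(t)$. Let $\alpha_{\min}=\min_k|f^{-1}(k)|/T>0$.

**Assumption 1.** Every chain is irreducible and aperiodic.

Let $\pi^{(k)}$ be the stationary laws and $\pi_{\min}=\min_{k,s}\pi^{(k)}(s)$. Then $K\le T$ and $2\le S\le1/\pi_{\min}$. The pseudo-spectral gap (Paulin, 2015) of a transition matrix $P$ with stationary law $\pi$ is
$$\max_{m\ge1}\frac{1-\|P^m-J\|_\pi^2}{m},$$
where $J\varphi=\mathbb E_\pi\varphi$ and $\|\cdot\|_\pi$ denotes the norm, or operator norm, of $L^2(\pi)$. The numerator is the spectral gap of $(P^*)^mP^m$. Let $\gamma_{\rm ps}\in(0,1]$ be the smallest pseudo-spectral gap of the $K$ chains.

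**Learner's Objective.** The loss $E_T(\hat f,f)$ is the number of $t$ with $\hat f(t)\ne f(t)$, minimized over relabelings of the clusters.

**Confidence Parameters.** Throughout, fix $\delta\in(0,1)$ and
$$u\ge5\log\frac{TH}{\pi_{\min}\delta},\qquad v=\frac{u}{\gamma_{\rm ps}},\qquad r=10\sqrt{\frac{Sv}{H}}.\tag{1}$$
In particular $v\ge u\ge10$.

## 3 TWO-STAGE ALGORITHM

The embedding and both stages below are due to Lee et al. (2026).

### 3.1 Stage I. Spectral Initialization

**$L$-Embedding.** Let $\hat N_t(s)$ count the visits of trajectory $t$ to $s$, and $\hat N_t(s,s')$ its transitions from $s$ to $s'$. With $0/0=0$, define row vectors in $\mathbb R^{S^2}$ by
$$L_k(s,s')=\sqrt{\pi^{(k)}(s)}\,p^{(k)}_s(s'),\qquad \hat W_t(s,s')=\frac{\hat N_t(s,s')}{\sqrt{H\hat N_t(s)}}.$$
Let $W$ and $\hat W$ be the matrices with rows $W_t=L_{f(t)}$ and $\hat W_t$. Put $R=\operatorname{rank}W$ and $\Delta_W=\min_{k\ne j}\|L_k-L_j\|_2$.

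**Algorithm Design.** Project the rows of $\hat W$ onto its leading right singular vectors, and cluster the resulting points to obtain $\hat f_0$.

- *Known $K$.* Keep $K$ singular vectors (all of them, if there are fewer) and take an optimal $K$-means clustering.
- *Unknown $K$, known $\gamma_{\rm ps}$.* Keep the $\hat R$ vectors whose singular values are at least
$$\sigma_{\rm thres}=8\sqrt{\tfrac{TS}{H\gamma_{\rm ps}}\log\tfrac{TH}{\delta}}.$$
Among the balls of radius $\varrho$ centered at the points, choose one with the most unassigned points. If it has at least $\tau$ of them, make them a new class and repeat. Assign any remaining points to the nearest chosen center.

Call the tuning *admissible* if $2r\le\varrho<\Delta_W/2$ and $0<\tau\le\alpha_{\min}T$.

**Theoretical Analysis.**

**Theorem 3.1 (Stage I is exact).** *Suppose that Assumption 1 holds and*
$$H\ge\frac{14400\,Su}{\gamma_{\rm ps}\alpha_{\min}\Delta_W^2}.\tag{2}$$
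*Then $E_T(\hat f_0,f)=0$ with probability at least $1-\delta$, both for known $K$ and for unknown $K$ with any admissible tuning. The tuning $\varrho=2r$, $\tau=1$ is admissible.*

*Proof sketch.* Every row of $\hat W$ is within $r$ of the matching row of $W$. The projection moves each $L_k$ by at most $2r/\sqrt{\alpha_{\min}}$, so the clusters remain small and far apart. The proof is in Appendix B. ∎

**Remark 1 (Tuning for unknown $K$).** Algorithm 1 of Lee et al. prints the radius $\varrho=\sigma_{\rm thres}$, which cannot be intended. For fixed chains and $H\asymp\log T$ it tends to infinity, while all points have norm at most $1$, so all trajectories land in one class. Their Appendix B works instead with
$$\varrho^2=\frac{64S}{H\gamma_{\rm ps}}\log\frac H\delta\,\log\frac{TH}\delta,\qquad \tau=\frac{32\hat RT}{\log(TH/\delta)}.$$
With $\delta,u$ as in Theorem 3.3 and $T$ large, this radius is admissible under the condition $H\gtrsim S\log(H/\delta)\log(TH/\delta)/(\gamma_{\rm ps}\Delta_W^2)$ assumed in that appendix. This $\tau$ is admissible once $\log(TH/\delta)\ge32\hat R/\alpha_{\min}$. The tuning $(2r,1)$ needs neither extra condition.

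### 3.2 Stage II. Likelihood Reassignment

**Algorithm Design.** Pool the trajectories with $\hat f_0(t)=k$, and let $\hat p^{(k)}_s$ be the empirical law of the states that follow $s$ in them. If there are none, take the uniform law; any fixed law would do. Output
$$\hat f(t)=\arg\max_k\mathcal L(k;t),\qquad \mathcal L(k;t)=\sum_{h=1}^{H-1}\log\hat p^{(k)}_{s_{t,h}}(s_{t,h+1}).$$
There is no smoothing or sample splitting, and $\log0=-\infty$.

**Theoretical Analysis.** We measure separation by the triangular discrimination $d$:
$$d(p,q)=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)},\qquad \mathcal G=\min_{k\ne j}\sum_s\big(\pi^{(k)}(s)\wedge\pi^{(j)}(s)\big)\,d\big(p^{(k)}_s,p^{(j)}_s\big).$$
Both quantities are at most $2$.

**Theorem 3.2 (The true partition is a fixed point).** *Suppose that Assumption 1 holds and*
$$H\ge\frac{320\,Su}{\gamma_{\rm ps}\mathcal G}.\tag{3}$$
*Then, with probability at least $1-\delta$, Stage II started from $f$ returns $f$.*

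*Proof sketch.* Compare both $\mathcal L(f(t);t)$ and a competitor $\mathcal L(j;t)$ with the true log-likelihood. The first falls below it by at most $Su$. The second falls below it by at least $H\mathcal G/16-18Sv$. The proof is in Appendix C. ∎

The theorem of Lee et al. is phrased in terms of
$$\mathcal D_\pi=\min_{k\ne j}\sum_s\pi^{(k)}(s)\,\mathrm{KL}\big(p^{(k)}_s,p^{(j)}_s\big)$$
and one more assumption.

**Assumption 2.** For some $\eta_\pi,\eta_p>1$ and all $k,j$, we have $\pi^{(k)}\le\eta_\pi\pi^{(j)}$ and $p^{(k)}\le\eta_pp^{(j)}$ entrywise.

Their Theorem 4.2 supposes Assumptions 1 and 2, together with
$$TH\gtrsim\frac{(S\log T)^2}{\gamma_{\rm ps}\alpha_{\min}\mathcal D_\pi^2},\qquad H\gtrsim\frac1{\gamma_{\rm ps}}\left(S^2\log T\vee\frac{\log T}{\pi_{\min}}\vee\frac{\eta_p\eta_\pi RS\log(TH)}{\alpha_{\min}\mathcal D_\pi\Delta_W^2}\right).\tag{4}$$
It concludes that, with probability tending to one as $T\to\infty$,
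$$E_T(\hat f,f)\lesssim T\exp(-C_\eta\gamma_{\rm ps}H\mathcal D_\pi),\qquad C_\eta\asymp\eta_p^{-2}.\tag{5}$$

**Theorem 3.3 (Stage I+II).** *Suppose that Assumptions 1 and 2 hold and*
$$H\ge\frac1{\pi_{\min}}\vee\frac{10^6\,\eta_p\eta_\pi S\log(TH)}{\gamma_{\rm ps}\alpha_{\min}\mathcal D_\pi\Delta_W^2}.\tag{6}$$
*Set $\delta=1/(TH)$ and $u=15\log(TH)$. If $K$ is unknown, use any admissible tuning, such as $(2r,1)$, which depends only on $T,H,S,\gamma_{\rm ps}$. Then*
$$\mathbb P\big(E_T(\hat f,f)=0\big)\ge1-\frac1{TH}.$$
*In particular, (5) holds with probability tending to one under (4).*

*Proof.* Since $H\ge1/\pi_{\min}$, the chosen $u$ satisfies (1). If $p\le\eta_pq$, then
$$\mathrm{KL}(p,q)\le\sum_x\frac{(p(x)-q(x))^2}{q(x)}\le(1+\eta_p)\,d(p,q).$$
Also $\pi^{(k)}\wedge\pi^{(j)}\ge\pi^{(k)}/\eta_\pi$, so $\mathcal G\ge\mathcal D_\pi/(2\eta_p\eta_\pi)$. The $L_k$ are nonnegative vectors of norm at most $1$, so $\Delta_W^2\le2$. With $\mathcal G\le2$, this gives
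$$\frac{14400}{\alpha_{\min}\Delta_W^2}\vee\frac{320}{\mathcal G}\le\frac{28800}{\alpha_{\min}\Delta_W^2\mathcal G}\le\frac{57600\,\eta_p\eta_\pi}{\alpha_{\min}\Delta_W^2\mathcal D_\pi}.$$
As $15\cdot57600<10^6$, condition (6) implies (2) and (3). Theorems 3.1 and 3.2 are proved on the same event $\mathcal E$, of probability at least $1-\delta$ (Appendix A). On $\mathcal E$, Stage I finds the true partition and Stage II keeps it. Finally, (4) implies (6) because $R\ge1$, $T\ge 2$ and $\gamma_{\rm ps}\le 1$. ∎

## 4 DISCUSSIONS

**(1) Comparison with Lee et al. (2026).** We keep their way of bounding $\|\hat W_t-W_t\|_2$, which separates the error in the visit counts from the error in the empirical transitions. The following parts of their proof are no longer needed:

- the analysis of core points and outliers in Stage I (their Lemma B.2);
- the pair chain, its pseudo-spectral gap, and the variance bound for log-likelihood ratios (Proposition C.1 and Lemma C.1);
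- the entrywise control of kernels fitted on contaminated, data-dependent classes (Lemma C.2);
- the propagation of those errors through the likelihood (Proposition C.2).

The last three are replaced by Lemma A.1(b,c) below and a sum over states.

**(2) Requirements on $T$ and $H$.** We pay one logarithmic term per state and never estimate an individual transition probability. This is why the condition on $TH$ and the term $S^2\log T$ disappear. Assumption 2 serves only to compare $\mathcal G$ with $\mathcal D_\pi$.

For example, take two clusters of equal size, whose chains stay put with probability $1/4$ and $1/2$ respectively and otherwise jump to a uniform state. Then $\gamma_{\rm ps}$, $\Delta_W$ and $\mathcal G$ are bounded below by absolute constants. Conditions (2) and (3) with $\delta=1/T$ ask for $H\gtrsim S\log(TS)$, whereas (4) asks for at least $S^2\log T$.

**(3) Scope.** The proof shows that (4) lies inside the exact recovery regime of Stage I. It does not quantify the benefit of Stage II on shorter trajectories, which Lee et al. observe experimentally. Their lower bound is a separate result, which we neither use nor reprove.

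## 5 CONCLUSION

The guarantee for two-stage clustering in MMC follows from one union bound and two short deterministic arguments, and it holds with zero errors. A natural next question is whether the same expectation bounds can handle an initial partition that contains errors.

## A THE EVENT $\mathcal E$ – REDUCTION TO I.I.D. SAMPLES

We use two lemmas, proved in Sections A.1 and A.2.

**Lemma A.1 (I.i.d. samples).** *Let $X_1,X_2,\ldots\sim p$ and $Y_1,Y_2,\ldots\sim q$ be independent, with values in $\mathcal S$. For an index set $I$, let $\hat p_I$ and $\hat q_I$ be the empirical laws of $(X_i)_{i\in I}$ and $(Y_i)_{i\in I}$, taken uniform if $I$ is empty. Fix $I$ with $|I|=n\ge1$ and an integer $M\ge0$. Then:*

*(a)* $\ \mathbb P\big(\sqrt n\,\|\hat p_I-p\|_2>1+\sqrt u\big)\le e^{-u}$.

*(b) If $I\subseteq[M]$, then* $\displaystyle\ \mathbb E\prod_{i\in I}\frac{p(X_i)}{\hat p_{[M]}(X_i)}\le1$.

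*(c)* $\displaystyle\ \mathbb E\prod_{i\in I}\sqrt{\frac{\hat q_{[M]}(X_i)}{p(X_i)}}\le\exp\Big(-\frac{(n\wedge M)\,d(p,q)}{16}\Big)$.

**Lemma A.2 (Visit counts).** *Let $n_{t,s}=|\{h\le H-1:s_{t,h}=s\}|$. For each $t$ and $s$, with probability at least $1-2e^{-u}/\pi_{\min}$,*
$$\Big|\sqrt{n_{t,s}}-\sqrt{H\pi^{(f(t))}(s)}\Big|\le8\sqrt v.\tag{7}$$

We generate the data by the representation of Billingsley (1961). Wolfer and Kontorovich (2021) and Lee et al. apply it to a single trajectory; here a whole cluster shares it. For each pair $(k,s)$, draw an i.i.d. list $X^{k,s}_1,X^{k,s}_2,\ldots\sim p^{(k)}_s$, with all lists and initial states independent. Run the trajectories one after another. Whenever a trajectory of cluster $k$ makes a transition from $s$, it moves to the first unread entry of list $(k,s)$. Given the past, that entry has law $p^{(k)}_s$, so the data have the correct distribution.

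A trajectory $t$ of cluster $k$ reads an *interval* $I_{t,s}$ of list $(k,s)$, of length $n_{t,s}$. The whole cluster reads a *prefix* $[M_{k,s}]\supseteq I_{t,s}$, with $M_{k,s}<TH$. Let $\hat p_{t,s}$ and $\hat p^{(k)}_s$ be the empirical laws of this interval and this prefix. The latter is exactly the Stage II estimate when $\hat f_0=f$.

Let $\mathcal E$ be the event that, for all $t$, all $s$ and all $j\ne k:=f(t)$, inequality (7) holds and
$$\sqrt{n_{t,s}}\,\big\|\hat p_{t,s}-p^{(k)}_s\big\|_2\le1+\sqrt u,\tag{8}$$
$$\sum_{i\in I_{t,s}}\log\frac{p^{(k)}_s(X^{k,s}_i)}{\hat p^{(k)}_s(X^{k,s}_i)}\le u,\tag{9}$$
$$\sum_{i\in I_{t,s}}\log\frac{\hat p^{(j)}_s(X^{k,s}_i)}{p^{(k)}_s(X^{k,s}_i)}\le2u-\frac{n_{t,s}\wedge M_{j,s}}8\,d\big(p^{(k)}_s,p^{(j)}_s\big).\tag{10}$$

These three inequalities are trivial for an empty interval. For a *deterministic* interval and prefix, each fails with probability at most $e^{-u}$, by Lemma A.1 and Markov's inequality. We cover the random ones by a union bound over all $k,j,s$, all nonempty intervals $I\subseteq[TH]$ and all $0\le M<TH$, with $I\subseteq[M]$ in the case of (9). There are at most $K^2S(TH)^3\le(TH)^5/\pi_{\min}$ choices. Adding Lemma A.2, and using (1) and $\pi_{\min}\le1/2$,
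$$\mathbb P(\mathcal E^c)\le\frac{3(TH)^5+2TS}{\pi_{\min}}\,e^{-u}\le\frac{5(TH)^5}{\pi_{\min}^2}\,e^{-u}\le5\pi_{\min}^3\delta^5\le\delta.$$

### A.1 Proof of Lemma A.1

**(a)** This bound is standard (see Canonne, 2020). McDiarmid's (1989) inequality concerns a function $F$ of $n$ independent variables that changes by at most $c$ when one variable changes. It states that $\mathbb P(F>\mathbb EF+x)\le\exp(-2x^2/(nc^2))$. For $F=\sqrt n\|\hat p_I-p\|_2$ we may take $c=\sqrt{2/n}$, and $\mathbb EF^2=\sum_xp(x)(1-p(x))\le1$.

**(b)** Put $a_i=p(X_i)/\hat p_{[M]}(X_i)$ for $i\in[M]$. These variables are exchangeable, and
$$\frac1M\sum_{i=1}^Ma_i=\sum_{x:\ \hat p_{[M]}(x)>0}p(x)\le1.$$
Maclaurin's inequality (Hardy et al., 1952, Theorem 52) says that, for nonnegative numbers, the average of the products over all $n$-element index sets is at most the $n$-th power of the mean. Hence
$$\mathbb E\prod_{i\in I}a_i=\mathbb E\Bigg[\binom Mn^{-1}\sum_{I'\subseteq[M],\,|I'|=n}\ \prod_{i\in I'}a_i\Bigg]\le\mathbb E\Big(\frac1M\sum_{i=1}^Ma_i\Big)^n\le1.$$
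The middle step is also a case of Hoeffding's (1963) comparison between sampling with and without replacement.

**(c)** Write $\hat q=\hat q_{[M]}$, $d=d(p,q)$ and $\nu=n\wedge M$. Given the $Y_i$, the product has expectation $Z^n$, where $Z=\sum_x\sqrt{p(x)\hat q(x)}\le1$. This settles the case $M=0$.

For $M\ge1$ we compare with the midpoint, a familiar device in Hellinger testing (see Le Cam, 1986). Put $\bar p=(p+q)/2$ and $\psi=(p-q)/(p+q)\in[-1,1]$. Then $p=\bar p(1+\psi)$ and $q=\bar p(1-\psi)$, while $\sum\bar p\psi=0$ and $\sum\bar p\psi^2=d/2$. Therefore
$$\mathbb E\psi(Y_1)=-d/2,\qquad\mathbb E\psi(Y_1)^2\le d.$$
By Cauchy–Schwarz,
$$Z^2=\Big(\sum\sqrt{\bar p}\,\sqrt{\hat q(1+\psi)}\Big)^2\le1+\sum\hat q\psi\le\exp\Big(\frac1M\sum_{i=1}^M\psi(Y_i)\Big).$$
Let $\lambda=\nu/(4M)\le1/4$. Using $Z\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb EZ^n\le\mathbb EZ^{\nu/2}\le\big(\mathbb Ee^{\lambda\psi(Y_1)}\big)^M\le\big(1-\lambda d/2+\lambda^2d\big)^M\le e^{-M\lambda d/4}=e^{-\nu d/16}.\qquad∎$$

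### A.2 Proof of Lemma A.2

Up to constants, this lemma follows from the Bernstein inequality of Paulin (2015). To stay self-contained we prove it directly, by the operator method of León and Perron (2004) and Fan et al. (2021) together with subsampling as in Chung et al. (2012).

Let $P,\pi$ belong to chain $f(t)$. Any initial law is at most $\pi/\pi_{\min}$ pointwise, so it suffices to bound the failure probability by $2e^{-u}$ for the stationary chain.

**Subsampling.** If $m_0$ attains the maximum defining the pseudo-spectral gap, then $m_0\le1/\gamma_{\rm ps}$ and $\|P^{m_0}-J\|_\pi\le e^{-m_0\gamma_{\rm ps}/2}$. Choose a multiple $m$ of $m_0$ in $[3/\gamma_{\rm ps},4/\gamma_{\rm ps}]$. Then $\|P^m-J\|_\pi\le e^{-3/2}<1/4$. Splitting $L^2(\pi)$ into constants and mean-zero functions, we obtain
$$P^m=ABA,\qquad A=J+\tfrac12(\mathrm{Id}-J),\qquad B=J+4(P^m-J),\qquad\|B\|_\pi\le1.$$

**Moment bound.** Let $g=\mathbf 1_{\{s\}}-\pi(s)$, so that $|g|\le1$, $\mathbb E_\pi g=0$ and $\mathbb E_\pi g^2\le\pi(s)$. For $|\theta|\le1/2$, let $D$ be multiplication by $e^{\theta g}$. Note that $e^{\theta g}\le2$ and $|e^{\theta g}-1|\le\sqrt2|\theta g|$. For $\varphi=c+\varphi_0$, with $c$ constant and $\mathbb E_\pi\varphi_0=0$,
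$$\begin{aligned}\langle\varphi,ADA\varphi\rangle_\pi&=c^2\,\mathbb E_\pi e^{\theta g}+c\,\mathbb E_\pi[(e^{\theta g}-1)\varphi_0]+\tfrac14\mathbb E_\pi[e^{\theta g}\varphi_0^2]\\&\le c^2\big(1+\theta^2\pi(s)\big)+\big(c^2\theta^2\pi(s)+\tfrac12\|\varphi_0\|_\pi^2\big)+\tfrac12\|\varphi_0\|_\pi^2.\end{aligned}$$
As $ADA$ is positive semidefinite, $\|ADA\|_\pi\le e^{2\theta^2\pi(s)}$. Since $A$ is self-adjoint and $A\mathbf 1=\mathbf 1$, the sum $\Sigma$ of $g$ over $\ell\ge1$ times spaced $m$ apart satisfies
$$\mathbb Ee^{\theta\Sigma}=\langle\mathbf 1,D(P^mD)^{\ell-1}\mathbf 1\rangle_\pi=\langle\mathbf 1,ADA\,(B\,ADA)^{\ell-1}\mathbf 1\rangle_\pi\le e^{2\theta^2\pi(s)\ell}.$$
Write $n=n_{t,s}$ and $\mu=H\pi(s)$. Hölder's inequality over the $m$ residue classes of times gives
$$\mathbb E\exp\Big(\frac\theta m\big(n-(H-1)\pi(s)\big)\Big)\le e^{2\theta^2\mu/m}.$$

**Tail bound.** Apply Markov's inequality at $\pm\theta$, where $\theta=\frac12\wedge\sqrt{v/\mu}$, and use $mu\le4v$. With probability at least $1-2e^{-u}$,
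$$|n-\mu|\le1+2\theta\mu+4v/\theta\le6\sqrt{\mu v}+9v.$$
For $y=|\sqrt n-\sqrt\mu|$ we have $|n-\mu|=y(\sqrt n+\sqrt\mu)\ge\frac34y\sqrt\mu+\frac14y^2$. Hence $y\le8\sqrt v$. ∎

## B PROOF OF THEOREM 3.1 – SPECTRAL INITIALIZATION

Work on $\mathcal E$. Put $b=r/\sqrt{\alpha_{\min}}\ge r$, so that (2) reads $\Delta_W\ge12b$. In particular, the tuning $(2r,1)$ is admissible.

**Rows.** Fix $t,s$, and let $k=f(t)$ and $n=n_{t,s}$. Since $\hat N_t(s)\in\{n,n+1\}$, we have $\sqrt H\,\hat W_t(s,\cdot)=w\,\hat p_{t,s}$ for some $w\ge0$ with $\sqrt n-1\le w\le\sqrt n$. By (7) and (8),
$$\begin{aligned}\sqrt H\,\|\hat W_t(s,\cdot)-W_t(s,\cdot)\|_2&\le w\,\|\hat p_{t,s}-p^{(k)}_s\|_2+\Big|w-\sqrt{H\pi^{(k)}(s)}\Big|\\&\le(1+\sqrt u)+(1+8\sqrt v)\le10\sqrt v.\end{aligned}$$
Summing squares over $s$ gives $\|\hat W_t-W_t\|_2\le r$ for all $t$. Hence $\|\hat W-W\|_{\rm op}\le\sqrt T\,r$.

**Projection.** This step is a standard spectral-norm argument (Kumar and Kannan, 2010; Awasthi and Sheffet, 2012). Let $\Pi$ be the orthogonal projection used by the algorithm. Every discarded singular value of $\hat W$ is at most $\sqrt T\,r$. For known $K$ this follows from Weyl's inequality and $\operatorname{rank}W\le K$. For unknown $K$ it follows from $\sigma_{\rm thres}\le\sqrt T\,r$. Thus
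$$\|W-W\Pi\|_{\rm op}\le\|\hat W-\hat W\Pi\|_{\rm op}+\|\hat W-W\|_{\rm op}\le2\sqrt T\,r.$$
Each row of $W-W\Pi$ occurs at least $\alpha_{\min}T$ times, so it has norm at most $2b$. The projected point $y_t=\hat W_t\Pi$ is within $r$ of $L_{f(t)}\Pi$, and hence within $3b$ of $L_{f(t)}$. Therefore
$$\begin{aligned}\|y_t-y_{t'}\|_2&\le2r&&\text{if }f(t)=f(t'),\\ \|y_t-y_{t'}\|_2&\ge\Delta_W-6b\ge\Delta_W/2\ge6b&&\text{otherwise.}\end{aligned}\tag{11}$$

**Known $K$.** The centers $L_k\Pi$ have $K$-means cost at most $Tr^2$, so the optimal centers do too. By averaging, each true cluster $k$ contains a point within $b$ of some optimal center $c_k$. By (11), all points of cluster $k$ are within $3b$ of $c_k$, and all other points are at distance at least $5b$ from it. So $c_1,\dots,c_K$ are distinct and exhaust the centers, and the unique nearest center to $y_t$ is $c_{f(t)}$.

**Unknown $K$.** By (11), the ball of radius $\varrho\in[2r,\Delta_W/2)$ around any point contains exactly that point's true cluster. Since $0<\tau\le\alpha_{\min}T$, the procedure selects the $K$ true clusters and stops. ∎

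## C PROOF OF THEOREM 3.2 – LIKELIHOOD REASSIGNMENT

Work on $\mathcal E$, with $\hat f_0=f$. Fix $t$ and $j\ne k:=f(t)$, and write $d_s=d(p^{(k)}_s,p^{(j)}_s)\le2$.

By (7), every trajectory $t'$ satisfies $n_{t',s}\ge H\pi^{(f(t'))}(s)/2-64v$. Applying this to $t$ and to any one trajectory of cluster $j$ gives
$$n_{t,s}\wedge M_{j,s}\ge\frac H2\big(\pi^{(k)}(s)\wedge\pi^{(j)}(s)\big)-64v.$$
The score $\mathcal L(k;t)$ is finite, because every transition of trajectory $t$ is counted in $\hat p^{(k)}$. Adding (9) and (10) and summing over $s$, we obtain
$$\mathcal L(j;t)-\mathcal L(k;t)\le3Su-\frac18\sum_s(n_{t,s}\wedge M_{j,s})\,d_s\le19Sv-\frac{H\mathcal G}{16}.$$
By (3), $H\mathcal G/16\ge20Sv$, so the right side is negative. Hence $\hat f(t)=f(t)$ for every $t$. ∎
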